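\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tripNorm}[1]{|||#1|||_\infty}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Concentration for the Kac walk]{How far the concentration bound for the Kac walk on $SO(n)$ can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ng and Walters used the spectral gap of the Kac walk to show that a function on $SO(n)$ with triple norm at most one exceeds its Haar mean by $r$ with probability at most $3\exp(-cr/\sqrt n)$. We find the best possible exponent up to powers of $\log n$: for large $n$ and $\sqrt n\le r\le n^2/400$, it is $\min(r^2/n,r)$. Thus the exponential tail can be replaced by a Gaussian one, up to logarithms, for $r$ as large as $n$. Examples show that this Gaussian decay fails for $r$ much larger than $n\log n$. For functions that change by at most one under every rotation of two rows, we prove the upper bound with no logarithmic loss.
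\end{abstract}
\maketitle

\section{Introduction}
Following the work of Chatterjee and Ledoux on random submatrices \cite{ChatLed}, Ng and Walters \cite{NW} derived concentration of measure on $SO(n)$ from the Kac walk, which repeatedly rotates two random rows of a matrix through a random angle. Their hypothesis is $\tripNorm{F}\le1$, meaning that from every starting point the mean square change of $F$ in one step is at most $2$. No continuity is assumed. Their conclusion \cite[Theorem 3.2]{NW} is that the Haar measure $\mu$ satisfies
\begin{equation}\label{NWbound}
\mu\Big(F\ge\int F\,d\mu+r\Big)\le 3e^{-r\sqrt{\lambda_1}/2},\qquad \lambda_1=\frac{n+2}{2n(n-1)}.
\end{equation}
In this paper we ask how much this can be improved. We first show that if no rotation of two rows changes $F$ by more than $1$, then the right side can be replaced by $\exp(-c\min(r^2/n,r))$ (Theorem \ref{bounded}). We next show that under the original hypothesis, and for large $n$, it can be replaced by
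$$
\exp\left(-c\min\left\{\frac{r^2}{n\log^5 n},\frac{r}{\log^7 n}\right\}\right)
$$
(Theorem \ref{triple}). At $r=n$, for instance, the exponent grows from order $\sqrt n$ to $n^{1-o(1)}$. Finally, we construct functions satisfying both hypotheses whose tails are at least $c\exp(-Cr^2/n)$ for $r\le n/16$, and at least $\exp(-Cr\log n)$ for $n/16\le r\le n^2/400$ (Theorem \ref{lower}). In this range, only constants and logarithms in the exponent are left to improve.

We do not know of an earlier improvement of the exponent in \eqref{NWbound} for either class of functions. The inequality of Gromov and Milman \cite{GM} concerns functions that are Lipschitz in the Hilbert--Schmidt metric, which is also the setting of Oliveira's contraction estimate \cite{Oliveira}. Chatterjee \cite{Chat} obtains Gaussian tails for discontinuous functions from walks whose step distribution is invariant under conjugation, and the Kac walk is not one of these. The usual way to strengthen a spectral gap argument is a modified logarithmic Sobolev inequality. However, Einav \cite{Einav} showed that, already on the sphere, the constant in that inequality is smaller than the gap by a factor $n^{1-o(1)}$. Recent work on the mixing time \cite{PS26,Liu,Jiang} limits the total range of $F$, as in Lemma \ref{osc} below, but does not give the tails inside that range.

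\section{Overview of method}
Throughout, functions and sets are Borel, and $c,C$ denote positive absolute constants. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for norms and inner products with respect to invariant probability measures, and $\|\cdot\|$ for the operator norm of a matrix. For a bounded function $F$ and $\lambda\ge0$, put
$$
\psi=e^{\lambda F/2},\qquad \Lambda(\lambda)=\log\int e^{\lambda(F-\int F\,d\mu)}\,d\mu .
$$
We aim for an estimate of the form
\begin{equation}\label{goal}
\Lambda(\lambda)-2\Lambda(\lambda/2)=\log\frac{\|\psi\|_2^2}{\|\psi\|_1^2}\le v\lambda^2\qquad(0\le\lambda\le\lambda_0).
\end{equation}
Since $2^j\Lambda(2^{-j}\lambda)\to0$, iterating \eqref{goal} gives $\Lambda(\lambda)\le2v\lambda^2$ on the same interval. Markov's inequality with $\lambda=\min(r/(4v),\lambda_0)$ then gives
\begin{equation}\label{tail}
\mu\Big(F\ge\int F\,d\mu+r\Big)\le\exp\left(-\min\left\{\frac{r^2}{8v},\frac{\lambda_0r}{2}\right\}\right).
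\end{equation}
This iteration goes back to Aida and Stroock \cite{AS} and is the one used in \cite{NW}. The Poincar\'e inequality yields \eqref{goal} with $v$ of order $n$, but only for $\lambda_0$ of order $n^{-1/2}$. Our task is to bring $\lambda_0$ close to a constant.

To do so, we average $\psi$ over the subgroups $SO(m)$, increasing $m$ one row at a time. Each step loses only a small fraction of the \emph{current} $L^2$ norm. For functions with bounded differences this continues up to $m=n$ and proves \eqref{goal}. Under the triple norm hypothesis we must stop early, which leaves a function of a small proportion of the rows. We then spread those rows over all coordinates by a short sequence of rotations. This changes $F$ little, but greatly dilutes any small set that is determined by those rows. It follows that $\psi$ cannot be concentrated on such a set.

\section{The Kac walk on $SO(n)$}
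Let $R_{ij}(\theta)$ be the rotation through $\theta$ in the coordinate plane $\{i,j\}$; we call it a \emph{plane rotation}. Left multiplication by $R_{ij}(\theta)$ replaces the rows $x_i,x_j$ of a matrix by $x_i\cos\theta+x_j\sin\theta$ and $-x_i\sin\theta+x_j\cos\theta$. A step of the Kac walk sends $G$ to $R_{ij}(\theta)G$, with the pair and the angle chosen uniformly. Define
$$
\Gamma_{ij}F(G)=\frac1{2\pi}\int_0^{2\pi}\big(F(G)-F(R_{ij}(\theta)G)\big)^2d\theta,\qquad
\tripNorm{F}^2=\frac1{2\binom n2}\sup_G\sum_{i<j}\Gamma_{ij}F(G).
$$
The hypothesis $\tripNorm F\le1$ therefore reads
\begin{equation}\label{hyp}
\sum_{i<j}\Gamma_{ij}F(G)\le n(n-1)\qquad\text{for every }G.
\end{equation}

For $S\subset\{1,\dots,n\}$, let $SO(S)$ be the group of rotations that fix the coordinates outside $S$, and let
$$
\Av_Sf(G)=\int_{SO(S)}f(VG)\,dV.
$$
This is an orthogonal projection in $L^2(\mu)$, and it is the identity if $|S|\le1$. Writing $\Av_{ij}=\Av_{\{i,j\}}$, the transition operator of the walk is $Q=\avg_{i<j}\Av_{ij}$, where $\avg$ denotes a uniform average. In particular $Q$ is positive semidefinite. Let $\tmix$ be the number of steps after which the walk is within $1/4$ of $\mu$ in total variation.

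\begin{thm}[\cite{CCL,Maslen,PS18}]\label{known}
For $n\ge3$ the spectral gap of $Q$ is $\lambda_1=\frac{n+2}{2n(n-1)}\ge\frac1{2n}$, and $\tmix\le Cn^4\log n$.
\end{thm}

We use the mixing time only for a crude bound on $F$.

\begin{lem}\label{osc}
If $\tripNorm F\le1$, then $\sup F-\inf F\le12\,\tmix$.
\end{lem}
\begin{proof}
Run the walk from $G$ for $\tmix$ steps, ending at $G'$. By \eqref{hyp}, $\E|F(G')-F(G)|\le\sqrt2\,\tmix$. If $a$ is a median of $F$, each of the events $F(G')\le a$ and $F(G')\ge a$ has probability at least $1/4$. Hence $|F(G)-a|\le4\sqrt2\,\tmix$.
\end{proof}

Both upper bounds rest on the next result. Induction on the number of rows, with special attention to spherical harmonics of degrees two and four, is familiar from the computations of the spectral gap by Janvresse \cite{Janvresse} and by Carlen, Carvalho and Loss \cite{CCL}. Here we arrange the induction so that its errors are relative rather than absolute.

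\begin{thm}\label{rows}
Let $F$ be bounded, $\lambda\ge0$, $\psi=e^{\lambda F/2}$ and $2\le M\le n$. Let $\delta_2\le\dots\le\delta_M\le1/2000$ be such that, for each $2\le m\le M$,
$$
\frac{\lambda^2}4\avg_{\{i,j\}\subset Z}\Gamma_{ij}F(G)\le\delta_m
$$
for every $G$ and every set $Z$ of $n-m+2$ indices. Then
$$
\avg_{|S|=M}\|\Av_S\psi\|_2^2\ge\exp\Big(-400\sum_{m=2}^M\delta_m\Big)\|\psi\|_2^2 .
$$
\end{thm}

The proof uses a comparison between the dependence of a function on one row and its dependence on two.

\begin{lem}\label{two}
Let $m\ge3$, $S=\{1,\dots,m\}$ and $\phi\in L^2(SO(m))$. For $i\ne j$ set
$$
u_i=(\Av_{S\setminus\{i\}}-\Av_S)\phi,\qquad v_{ij}=(\Av_{S\setminus\{i,j\}}-\Av_S)\phi,\qquad e_{ij}=\|(I-\Av_{ij})\Av_{S\setminus\{i,j\}}\phi\|_2 .
$$
Then
$$
\avg_i\|u_i\|_2^2\le\frac25\avg_{i\ne j}\|v_{ij}\|_2^2+18\avg_{i\ne j}e_{ij}^2 .
$$
\end{lem}
\begin{proof}
Let $x_1,\dots,x_m$ be the rows of the matrix. The function $u_i$ depends only on $x_i$, so we regard it as a mean zero function on $S^{m-1}$. For every mean zero $h\in L^2(S^{m-1})$,
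\begin{equation}\label{dual}
\langle u_i,h\rangle=\langle\phi,h(x_i)\rangle=\langle v_{ij},h(x_i)\rangle .
\end{equation}
Note also that $e_{ij}=\|(I-\Av_{ij})v_{ij}\|_2$. Write $u_i=w_i+u_i'$, where $w_i$ is the component of $u_i$ in the spherical harmonics of degree two.

We first bound $u_i'$. We have
$$
\|\Av_{ij}[h(x_i)]\|_2^2=\E\,h(x_i)h(x_i\cos\theta+x_j\sin\theta).
$$
By the Funk--Hecke formula, this quadratic form is diagonal in spherical harmonics. Its eigenvalue in degree $\ell$ is the average over $\theta$ of $C_\ell^\nu(\cos\theta)/C_\ell^\nu(1)$, where $\nu=(m-2)/2$ and $C_\ell^\nu$ is the Gegenbauer polynomial. With $(\nu)_a$ denoting the rising factorial,
$$
C_\ell^\nu(\cos\theta)=\sum_{a+b=\ell}\frac{(\nu)_a(\nu)_b}{a!\,b!}\cos((a-b)\theta),\qquad C_\ell^\nu(1)=\frac{(2\nu)_\ell}{\ell!}.
$$
So the eigenvalue vanishes for odd $\ell$. For $\ell=2a\ge4$ it equals
$$
\binom{2a}a\frac{(\nu)_a^2}{(2\nu)_{2a}}=\binom{2a}a\E\big[\beta^a(1-\beta)^a\big]\le\binom{2a}a4^{-a}\le\frac38,
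$$
where $\beta$ has the $\mathrm{Beta}(\nu,\nu)$ distribution. Take $h=u_i'$ in \eqref{dual} and split $v_{ij}$ into $\Av_{ij}v_{ij}$ and $(I-\Av_{ij})v_{ij}$. This gives $\|u_i'\|_2\le\sqrt{3/8}\,\|v_{ij}\|_2+e_{ij}$, and therefore
\begin{equation}\label{high}
\|u_i'\|_2^2\le\tfrac25\|v_{ij}\|_2^2+16e_{ij}^2 .
\end{equation}

Now let $h$ be a harmonic of degree two, so that $h(x)=x^THx$ with $H$ traceless. The rows form an orthonormal basis, so $\sum_ih(x_i)=0$. By \eqref{dual}, $\sum_iw_i=0$. Moreover $\Av_{ij}[h(x_i)-h(x_j)]=0$, since the rotation through $\pi/2$ exchanges the two terms. Hence
$$
\langle w_i-w_j,h\rangle=\langle(I-\Av_{ij})v_{ij},h(x_i)-h(x_j)\rangle\le2e_{ij}\|h\|_2 .
$$
It follows that
$$
\avg_i\|w_i\|_2^2=\frac1{2m^2}\sum_{i\ne j}\|w_i-w_j\|_2^2\le2\avg_{i\ne j}e_{ij}^2 .
$$
Adding this to the average of \eqref{high} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rows}]
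Define
$$
q_m=\avg_{|S|=m}\|\Av_S\psi\|_2^2,\qquad d_m=q_{m-1}-q_m,\qquad
E_m=\avg_{|S|=m-2}\ \avg_{\{i,j\}\subset S^c}\|(I-\Av_{ij})\Av_S\psi\|_2^2 .
$$
Then $q_0=q_1=\|\psi\|_2^2$, all $d_m$ are nonnegative, and $d_2=E_2$. For $|S|=m\ge3$, apply Lemma \ref{two} to $V\mapsto\psi(VG)$ on $SO(S)$, and average over $G$ and $S$. The result is $d_m\le\frac25(d_m+d_{m-1})+18E_m$, that is,
\begin{equation}\label{recursion}
d_m\le\tfrac23d_{m-1}+30E_m .
\end{equation}

To bound $E_m$, fix $S$ with $|S|=m-2$ and $i,j\notin S$. Put $\phi=\Av_S\psi$ and $R=R_{ij}(\theta)$. We have
$$
\psi(G)-\psi(RG)\le\tfrac\lambda2\psi(G)|F(G)-F(RG)|.
$$
Since $R$ commutes with $SO(S)$, averaging and the Cauchy--Schwarz inequality give
$$
\big(\phi(G)-\phi(RG)\big)_+^2\le\frac{\lambda^2}4\,\phi(G)\,\Av_S\big[\psi\cdot(F-F(R\,\cdot))^2\big](G).
$$
When $G$ and $\theta$ are uniform, the pair $(G,RG)$ is exchangeable. Thus
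\begin{equation}\label{dirichlet}
\|(I-\Av_{ij})\phi\|_2^2=\E\big(\phi(G)-\phi(RG)\big)_+^2\le\frac{\lambda^2}4\int\phi\,\Av_S[\psi\,\Gamma_{ij}F]\,d\mu .
\end{equation}
Averaging over the pairs in $S^c$ and then over $S$, we obtain $E_m\le\delta_mq_{m-2}$.

We now show by induction that $d_m\le200\delta_mq_{m-1}$. This holds for $m=2$. If it holds for $m-1$, then $q_{m-2}\le\frac{10}9q_{m-1}$, and \eqref{recursion} gives
$$
d_m\le\big(\tfrac{400}3+30\big)\delta_mq_{m-2}\le200\delta_mq_{m-1}.
$$
Therefore $q_m\ge(1-200\delta_m)q_{m-1}\ge e^{-400\delta_m}q_{m-1}$ for $2\le m\le M$, and the theorem follows.
\end{proof}

\section{First Application: Functions with Bounded Differences}
We say that $F$ has \emph{bounded differences} if $|F(G)-F(R_{ij}(\theta)G)|\le1$ for all $G,i,j,\theta$. Such a function has $\tripNorm F\le1$. It is bounded, because every element of $SO(n)$ is a product of at most $\binom n2$ plane rotations.

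\begin{thm}\label{bounded}
Let $n\ge3$ and let $F:SO(n)\to\reals$ have bounded differences. Then for every $r\ge0$,
$$
\mu\Big(F\ge\int F\,d\mu+r\Big)\le\exp\left(-\min\left\{\frac{r^2}{800n},\frac r{50}\right\}\right).
$$
\end{thm}
\begin{proof}
For $0\le\lambda\le1/25$, Theorem \ref{rows} applies with $M=n$ and $\delta_m=\lambda^2/4$. Averaging $\psi$ over all of $SO(n)$ gives the constant $\|\psi\|_1$. So \eqref{goal} holds with $v=100n$ and $\lambda_0=1/25$, and we apply \eqref{tail}.
\end{proof}

For a nonempty closed set $B\subset SO(n)$, let $D_B(G)$ be the least number of plane rotations needed to carry $G$ into $B$ by left multiplication. This function has bounded differences, and its sublevel sets are compact. If $\mu(B)=e^{-h}$, Theorem \ref{bounded} applied to $-D_B$ gives
$$
\int D_B\,d\mu\le\max\big\{\sqrt{800nh},\,50h\big\}.
$$
For example, a typical rotation can be moved into any given closed set of measure $e^{-n}$ by $O(n)$ plane rotations. The bound \eqref{NWbound} gives only $O(n^{3/2})$.

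\section{Second Application: Functions with Bounded Triple Norm}
Condition \eqref{hyp} allows large differences on a set of pairs that depends on $G$. We now show that this costs at most logarithmic factors.

\begin{thm}\label{triple}
There are absolute constants $c>0$ and $n_0$ such that, if $n\ge n_0$ and $F:SO(n)\to\reals$ satisfies $\tripNorm F\le1$, then for every $r\ge0$,
$$
\mu\Big(F\ge\int F\,d\mu+r\Big)\le\exp\left(-c\min\left\{\frac{r^2}{n\log^5n},\frac r{\log^7n}\right\}\right).
$$
\end{thm}

We take $n$ large for the rest of this section, and set
$$
z=\lfloor c_0n/\log^5n\rfloor,\qquad t=\lceil5n\log^2n\rceil,
$$
where $c_0$ is a small constant chosen in Lemma \ref{spreading}. We build a random rotation in two stages. First, let $W$ be the product of $t$ steps of the Kac walk. Second, form a matching by repeatedly choosing a uniform pair among the unmatched indices, until at most $z$ of them remain. Let $U$ be the product of rotations through independent uniform angles in the matched planes. We write $\omega$ for the data consisting of $W$ and the matching, and define
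$$
T_\omega f(G)=\E\big[f(UWG)\mid\omega\big],\qquad\Phi=F-\E\,T_\omega F .
$$
For $f\ge0$, let $\Ent f=\int f\log f-(\int f)\log\int f$.

The proof of the theorem requires four lemmas. The first says that multiplication by $UW$ has little effect on $F$.

\begin{lem}\label{cost}
If $\tripNorm F\le1$, then $\sup|\Phi|\le Cn\log^2n$. Moreover, there is $N\le Cn\log^5n$ such that every bounded probability density $f$ satisfies
$$
\int f\,\Phi\,d\mu\le\sqrt{2N\Ent f}.
$$
\end{lem}
\begin{proof}
Apply the plane rotations making up $UW$ one at a time. Given the past, the $s$th pair $p_s$ is uniform on a set of $a_s$ pairs, where $a_s$ is deterministic. In the first stage $a_s=\binom n2$. In the second stage $a_s=\binom j2$ for distinct integers $j$ with $z<j\le n$. By \eqref{hyp}, the average of $\Gamma_{p}F(G)$ over the available pairs is at most $b_s=n(n-1)/a_s$, for every $G$. Hence
$$
\sup|\Phi|\le\sum_s\sqrt{b_s}\le Cn\log^2n,\qquad N:=\sum_sb_s\le2t+\frac{2n^2}z\le Cn\log^5n .
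$$

Next let $g$ be a probability density, $p$ a pair, and $G'=R_p(\theta)G$ with $G$ and $\theta$ uniform. Write $g'=g(G')$ and $F'=F(G')$. Exchangeability and Cauchy--Schwarz give
\begin{align*}
\int g\,(F-\Av_pF)\,d\mu&=\tfrac12\E(g-g')(F-F')\\
&\le\tfrac12\Big(\E(\sqrt g-\sqrt{g'})^2\Big)^{1/2}\Big(4\int g\,\Gamma_pF\,d\mu\Big)^{1/2}\\
&\le\Big(2\,(\Ent g-\Ent\Av_pg)\int g\,\Gamma_pF\,d\mu\Big)^{1/2}.
\end{align*}
The last line uses the standard inequality $\mathrm{Var}\sqrt g\le\Ent g$ on each circle $\{R_p(\theta)G\}$.

Start from a matrix with density $f_0=f$. Conditionally on the pairs, its density after $s$ rotations is $f_s=\Av_{p_s}f_{s-1}$. Put $\varepsilon_s=\E(\Ent f_{s-1}-\Ent f_s)$, so that $\sum_s\varepsilon_s\le\Ent f$. The preceding estimate and Cauchy--Schwarz now give
$$
\int f\,\Phi\,d\mu=\sum_s\E\int f_{s-1}(F-\Av_{p_s}F)\,d\mu\le\sum_s\sqrt{2\varepsilon_sb_s}\le\sqrt{2N\Ent f}.\qedhere
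$$
\end{proof}

Let $P_I$ denote the orthogonal projection onto the coordinates in $I$. Given a set $Z$ of $z$ indices, we say that $W$ \emph{spreads} $Z$ if
$$
\|P_IWP_Z\|\le\epsilon:=\tfrac1{100}\qquad\text{whenever }|I|\le2z .
$$
This is a restricted isometry property. Such properties of the Kac walk were established by Jain, Pillai, Sah, Sawhney and Smith \cite{JPSSS}. We derive the version we need from the following theorem of Rudelson and Vershynin \cite{RV}, in the form given in \cite[Theorem 12.31]{FR}.

\begin{thm}[\cite{RV,FR}]\label{rip}
Let $V$ be an $n\times n$ orthogonal matrix, $n\ge3$, with entries at most $K/\sqrt n$ in absolute value. Let $i_1,\dots,i_m$ be independent uniform indices. If $m\ge CK^2k\log^4n$, then with probability at least $1-1/n$,
$$
\frac nm\sum_{a=1}^m(Vy)_{i_a}^2\le\frac32|y|^2
$$
for all vectors $y$ with at most $k$ nonzero coordinates.
\end{thm}

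\begin{lem}\label{spreading}
If $c_0$ is small enough, then for each fixed $Z$ with $|Z|=z$, the matrix $W$ spreads $Z$ with probability at least $1/2$.
\end{lem}
\begin{proof}
We first check that the entries of $W$ are small. Let $p=\lceil\log n\rceil$. The polynomials of degree at most $2p$ in a given column form a space of dimension at most $(n+1)^{2p}$ that is invariant under left translations. Hence $\sup|\phi|\le(n+1)^p\|\phi\|_2$ on this space, and $Q$ preserves it. Applying this and Theorem \ref{known} to $Q^t\phi-\int\phi\,d\mu$, where $\phi(G)=G_{ab}^{2p}$, we get
$$
\E W_{ab}^{2p}\le\int G_{ab}^{2p}\,d\mu+(n+1)^pe^{-t/(2n)}\le2(2p/n)^p .
$$
By Markov's inequality and a union bound, $\max_{a,b}W_{ab}^2\le2e^3p/n$ with probability at least $1-2/n$.

The law of $W$ is invariant under conjugation by permutation matrices. So the probability in the lemma does not depend on $Z$, and we may choose $Z$ at random. Let it consist of the first $z$ distinct values in a sequence of independent uniform indices. Among the first $2z$ draws, the expected number of repeats is at most $2z^2/n$. Thus these draws contain $Z$ with probability at least $1-2z/n$.

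Apply Theorem \ref{rip} with $V=W^T$, $m=2z$ and $k=\lfloor c_1z/\log^5n\rfloor$, where $c_1$ is small and does not depend on $c_0$. With probability at least $1/2$ in all, $\|P_IWP_Z\|^2\le3z/n$ whenever $|I|\le k$. Splitting a set with $|I|\le2z$ into pieces of size at most $k$ gives
$$
\|P_IWP_Z\|^2\le\lceil2z/k\rceil\frac{3z}n\le\frac{9c_0}{c_1}.
$$
We take $c_0=10^{-5}c_1$.
\end{proof}

The next lemma is a case of the Brascamp--Lieb inequality on $SO(n)$ of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}. We recall the short proof.

\begin{lem}[\cite{BCLM}]\label{BL}
Let $\Pi_1,\Pi_2,\Pi_3$ be orthogonal projections on $\reals^n$ with $\sum_l\Pi_l\le\kappa I$. Suppose $B_l\subset SO(n)$ is invariant under left multiplication by the group $K_l$ of rotations fixing the range of $\Pi_l$ pointwise. Then
$$
\mu(B_1\cap B_2\cap B_3)^{2\kappa}\le\mu(B_1)\mu(B_2)\mu(B_3).
$$
\end{lem}
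\begin{proof}
For a smooth positive density $f$, let $f_l$ be its average under left multiplication by $K_l$. Regard $\nabla f$ as an antisymmetric matrix, by differentiating along $e^{s\xi}G$. The projection onto the orthogonal complement of the Lie algebra of $K_l$ is $\pi_l\xi=\xi-(I-\Pi_l)\xi(I-\Pi_l)$. In the Hilbert--Schmidt norm,
$$
\sum_l|\pi_l\xi|^2\le2\sum_l|\Pi_l\xi|^2\le2\kappa|\xi|^2 .
$$
Cauchy--Schwarz gives $\int|\nabla f_l|^2/f_l\le\int|\pi_l\nabla f|^2/f$. The heat flow commutes with the averaging, and entropy is the time integral of Fisher information along this flow. Therefore $\sum_l\Ent f_l\le2\kappa\Ent f$ for every bounded density $f$. Take $f$ uniform on the intersection. Then $f_l$ is supported on $B_l$, so $\Ent f_l\ge\log(1/\mu(B_l))$.
\end{proof}

\begin{lem}\label{dilute}
Let $|Z|=z$, and let $B$ be invariant under left multiplication by $SO(Z^c)$, with $\mu(B)=e^{-h}$. If $W$ spreads $Z$, then
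$$
\|T_\omega^*\one_B\|_2^2\le2e^{-h}e^{-\min(h,z)/10}.
$$
\end{lem}
\begin{proof}
Fix $\omega$, so that only the angles in $U$ are random. We claim that
\begin{equation}\label{angle}
\mathbb P\big(\|P_ZW^TUWP_Z\|>1/8\big)\le e^{-3z}.
\end{equation}
The separation of large and small coordinates used here is as in Krahmer and Ward \cite{KW}.

Let $x,y$ be the images under $W$ of two unit vectors supported on $Z$. For a matched pair $p$, write $x_p,y_p$ for their restrictions to $p$. Because $W$ spreads $Z$, the unmatched indices contribute at most $\epsilon$ to $\langle x,Uy\rangle$. So do the $z$ pairs with the largest $|x_p|$, and every other pair has $|x_p|^2\le\epsilon^2/z$. These other pairs contribute independent mean zero terms bounded by $|x_p||y_p|$, and the squares of these bounds sum to at most $\epsilon^2/z$. By Hoeffding's inequality,
$$
\mathbb P(\langle x,Uy\rangle>6\epsilon)\le e^{-8z}.
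$$
The unit sphere of $\reals^Z$ has a $1/4$-net with at most $9^z$ points, and the norm in \eqref{angle} is at most twice the maximum of the bilinear form on this net. Since $12\epsilon<1/8$ and $81^ze^{-8z}\le e^{-3z}$, the claim follows.

Let $U_1,U_2,U_3$ be independent copies of $U$ on the same matching, and let $\Pi_l$ project onto $U_lW\reals^Z$. For $l\ne l'$, the matrix $U_l^TU_{l'}$ has the law of $U$. Outside an event of probability $3e^{-3z}$, we therefore have $\|\Pi_l\Pi_{l'}\|\le1/8$ for all $l\ne l'$. Considering the block Gram matrix of the three subspaces, we see that then $\sum_l\Pi_l\le\frac54I$. Now $T_\omega^*\one_B(G)=\mathbb P(G\in UWB)$, and Lemma \ref{BL} applies to the sets $U_lWB$. Thus
$$
\|T_\omega^*\one_B\|_3^3=\E\,\mu\Big(\bigcap_{l=1}^3U_lWB\Big)\le e^{-6h/5}+3e^{-3z}e^{-h}\le4e^{-h}e^{-\min(h,z)/5}.
$$
Since $\|T_\omega^*\one_B\|_1=e^{-h}$, the inequality $\|g\|_2^4\le\|g\|_1\|g\|_3^3$ completes the proof.
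\end{proof}

\begin{proof}[Proof of Theorem \ref{triple}]
By Theorem \ref{known} and Lemma \ref{osc}, $\sup F-\inf F\le n^5$. We will prove \eqref{goal} with $v=Cn\log^5n$ and $\lambda_0=c_2/\log^7n$, for a small constant $c_2$. The theorem then follows from \eqref{tail}. Fix $\lambda\le\lambda_0$, and add a constant to $F$ so that $\|\psi\|_2=1$. We must show that $-2\log\|\psi\|_1\le v\lambda^2$.

Suppose first that $n\lambda^2\le1/2$. By \eqref{hyp} and \eqref{dirichlet} with $S=\emptyset$, we have $\langle\psi,(I-Q)\psi\rangle\le\lambda^2/2$. The Poincar\'e inequality gives $1-\|\psi\|_1^2\le n\lambda^2$, so $-2\log\|\psi\|_1\le2n\lambda^2$. From now on assume $n\lambda^2>1/2$.

We begin by finding a set that depends on few rows and has a large overlap with $\psi$. By \eqref{hyp}, Theorem \ref{rows} applies with $M=n-z$ and
$$
\delta_m=\frac{\lambda^2n^2}{2(n-m+2)(n-m+1)}\le\frac{\lambda^2n^2}{2z^2}\le\frac1{2000}.
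$$
These numbers sum to at most $\lambda^2n^2/(2z)$. So there is a set $Z$ of $z$ indices such that $g=\Av_{Z^c}\psi$ satisfies
$$
\|g\|_2\ge\exp(-100\lambda^2n^2/z).
$$
The values of $\log g$ lie in an interval of length $n^5/2$. Hence some level set $B=\{a\le g<ea\}$ carries at least a fraction $n^{-5}$ of $\int g^2\,d\mu$. This set is invariant under $SO(Z^c)$. Write $\mu(B)=e^{-h}$ and $\alpha=\langle\one_B,\psi\rangle=\langle\one_B,g\rangle$. Since $\alpha\ge ae^{-h}$ and $e^2a^2e^{-h}\ge n^{-5}\|g\|_2^2$,
\begin{equation}\label{overlap}
\alpha\ge e^{-h/2-b},\qquad\text{where }b=100\lambda^2n^2/z+3\log n .
\end{equation}
The probability density $f=\one_B\psi/\alpha$ satisfies
\begin{equation}\label{entf}
\Ent f\le\log\|f\|_2^2\le-2\log\alpha\le h+2b .
\end{equation}

It remains to show that $h$ is small. For every $\omega$, Cauchy--Schwarz and Jensen's inequality give
$$
\|T_\omega^*\one_B\|_2\ge\langle\one_B,T_\omega\psi\rangle=\alpha\int f\,\frac{T_\omega\psi}\psi\,d\mu\ge\alpha\exp\Big(\frac\lambda2\int f\,(T_\omega F-F)\,d\mu\Big).
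$$
The left side is always at most $e^{-h/2}$. By Lemma \ref{spreading}, it obeys the better bound of Lemma \ref{dilute} with probability at least $1/2$. Take logarithms, average over $\omega$, and use \eqref{overlap}. This gives
\begin{equation}\label{main}
\frac{\min(h,z)}{40}\le b+1+\frac\lambda2\int f\,\Phi\,d\mu .
\end{equation}
Here $b=o(z)$, and by Lemma \ref{cost} the last term is at most $Cc_2n/\log^5n$. This is less than $z/80$ when $c_2$ is small, so $h<z$.

We now use the second part of Lemma \ref{cost}, together with \eqref{entf}, in \eqref{main}:
$$
\frac h{40}\le b+1+\frac\lambda2\sqrt{2N(h+2b)}\le b+1+\frac{h+2b}{80}+10N\lambda^2 .
$$
Thus $h\le C(b+N\lambda^2)$. Finally, $\|\psi\|_1\ge\alpha$, so
$$
-2\log\|\psi\|_1\le h+2b\le C(n\lambda^2\log^5n+\log n)\le Cn\lambda^2\log^5n,
$$
where the last step uses $n\lambda^2>1/2$.
\end{proof}

\section{Lower Bounds: The Signs of a Column and the Distance to a Small Set}
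We now show that both regimes in Theorems \ref{bounded} and \ref{triple} occur. The second example is obtained by counting short products of plane rotations. This is the classical method for lower bounds on circuit size, and it was applied to plane rotations by Frerix and Bruna \cite{FB}.

\begin{thm}\label{lower}
Let $n\ge16$ and $0\le r\le n^2/400$. There is a function $F$ on $SO(n)$ with bounded differences, and hence with $\tripNorm F\le1$, such that
$$
\mu\Big(F\ge\int F\,d\mu+r\Big)\ge
\begin{cases}
c\exp(-Cr^2/n)&\text{if }r\le n/16,\\[2pt]
\exp(-112\,r\log3n)&\text{if }r>n/16.
\end{cases}
$$
\end{thm}
\begin{proof}
For $r\le n/16$, let $F(G)$ be half the number of positive entries in the first column of $G$. A plane rotation affects only two of these entries, so $F$ has bounded differences. Under $\mu$ the signs of the entries are independent and uniform. Thus $2F$ is binomial with parameters $n$ and $1/2$, and the bound is the usual consequence of Stirling's formula.

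For $r>n/16$, put $k=\lceil96r/n\rceil$, so that $6\le k\le n/2$ and $nk\le112r$. Let $J$ be the matrix formed by the first $k$ columns of the identity, and let
$$
B=\{G\in SO(n):\|GJ-J\|\le1/n\}.
$$
By comparing volumes, the $n\times k$ matrices with orthonormal columns are covered by at most $(3n)^{nk}$ balls of radius $1/n$ in operator norm, centered at such matrices. These balls all have the same invariant measure, so
\begin{equation}\label{big}
\mu(B)\ge(3n)^{-nk}\ge\exp(-112\,r\log3n).
\end{equation}

We also need an upper bound for the measure of a ball. Given the earlier columns, the $j$th column of $G$ is uniform on a sphere of dimension $n-j$. Its probability of lying within $2/n$ of a given point is at most $(4/n)^{n-j}$. Hence, for every $V\in SO(n)$,
\begin{equation}\label{small}
\mu\big(\|GJ-VJ\|\le2/n\big)\le(4/n)^{nk/2}\le n^{-nk/4}.
\end{equation}

Let $\ell=\lfloor nk/48\rfloor$. If $D_B(G)\le\ell$, then $\|GJ-VJ\|\le1/n$ for some product $V$ of $\ell$ plane rotations, where zero angles are allowed. Rounding each angle to a grid of $4\ell n$ equally spaced values changes $V$ by at most $1/n$. The number of rounded products is at most
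$$
\Big(4\ell n\binom n2\Big)^\ell\le n^{6\ell}\le n^{nk/8}.
$$
By \eqref{small}, $\mu(D_B\le\ell)\le n^{-nk/8}\le1/2$, and so $\int D_B\,d\mu\ge nk/96\ge r$. The function $F=-D_B$ has bounded differences, and it exceeds its mean by at least $r$ everywhere on $B$. The result follows from \eqref{big}.
\end{proof}

\section{Remarks}
For functions with bounded differences, Theorems \ref{bounded} and \ref{lower} determine the exponent up to constants when $\sqrt n\le r\le n/16$, and up to one factor of $\log n$ when $n/16<r\le n^2/400$. Under the triple norm hypothesis the gap is a larger power of $\log n$. We have not optimized that power, and we do not know whether Theorem \ref{bounded} holds, with other constants, under this weaker hypothesis.

One can also ask for the least $\sigma^2$ such that all $F$ with $\tripNorm F\le1$ have tails bounded by $3e^{-r^2/\sigma^2}$ for every $r$. Taking $r=n^2/400$ in Theorem \ref{lower} gives $\sigma^2\ge cn^2/\log n$ for large $n$. In the other direction, Theorem \ref{triple} and Lemma \ref{osc} give $\sigma^2\le C\max(n,\tmix)\log^7n$. With the bound $\tmix=O(n^2\log n)$ of \cite{PS26}, we conclude that $\sigma^2=n^{2+o(1)}$, although the variance of every such $F$ is $O(n)$.

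The sphere behaves differently. For a function of the first column alone, the proof of Lemma \ref{osc} applies with the mixing time of the Kac walk on $S^{n-1}$, which is $O(n\log n)$ by \cite{PS17}. Such functions therefore have $\sigma^2\le Cn\log^8n$. So the Kac walk on the sphere has Gaussian concentration at the scale set by its spectral gap, up to logarithms, despite the slow entropy production found in \cite{Einav}.

\end{document}
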